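# Approximating Conditional Mutual Information by Interactions of Bounded Order in Generative Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Conditional Mutual Information (CMI) can be recovered from the mutual informations of small groups of predictors, as the criteria CIFE and JMI attempt to do. We work with population values in a Generative Tree Model with a binary response, conditioning on $n$ children of the response. Already for many weak Gaussian predictors, truncations of the Möbius expansion diverge as the order grows, and fixed weights need order at least $c\sqrt n$ to work in all Gaussian models. We prove that an order independent of $n$ nevertheless suffices. Suppose that the conditioning predictors satisfy a skewness condition, which holds in all symmetric location models, and that their mutual informations with the response sum to $R\ge1$. Then an explicit resummation of large order $r$ has error at most $C\exp\{-c(R+\log^2r/R)\}$. For a balanced response, no criterion of order $r$ does better, apart from the constants. The order needed for accuracy $\varepsilon$ is thus polynomial in $1/\varepsilon$. For conditioning predictors with at most $m$ values and arbitrary probabilities, some order independent of $n$ also suffices. In both results the candidate predictor has an arbitrary distribution. With three classes and such a candidate, no fixed order suffices, even for Gaussian conditioning predictors.

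**Keywords:** conditional mutual information; interaction information; Möbius expansion; CIFE; JMI; generative tree model; information combining; Hellinger transform; resummation

## 1. Introduction

Greedy variable selection adds to the current set $X_S$ the candidate $X_j$ with the largest Conditional Mutual Information (CMI) $I(X_j,Y|X_S)$. This quantity involves all the selected predictors at once, so it is usually replaced by a criterion built from informations of a few variables. Conditional Infomax Feature Extraction (CIFE) and Joint Mutual Information (JMI) arise by truncating and reweighting the Möbius expansion of CMI (see References [1,2]), and versions of higher order have been proposed [3,4]. Łazęcka and Mielniczuk [5] asked whether such criteria are close to CMI in value. They showed that, in a Gaussian Generative Tree Model (GTM), CIFE and JMI can prefer an inactive predictor to an active one. Other failures of particular criteria are described in References [6,7].

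These examples leave the underlying problem open: how many orders of interaction are needed, and how should they be combined? We study it for trees with a binary response, conditioning on children of the response. The prior is fixed throughout.

- Raising the order of truncation does not help, and neither do fixed weights of order $o(\sqrt{|S|})$ (Propositions 1 and 2).
- Under a skewness condition on the conditioning predictors, a criterion with data-dependent weights approximates CMI within $\varepsilon I(X_j,Y)$. Its order is polynomial in $1/\varepsilon$ and does not depend on $|S|$ (Theorem 1).
- For a balanced response, its error is optimal, up to constants in the exponent, among all functions of low-order informations (Theorem 2).
- A bounded order also suffices when the conditioning predictors have a bounded number of values, with no condition on their probabilities (Theorem 3). For such predictors, informations of bounded order determine a nearly optimal subset of every size (Corollary 1).
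- With three classes, no fixed order suffices if the candidate is unrestricted (Theorem 4).

The closest earlier results are the bounds on information combining [8,9]. For symmetric binary-input channels, they give the range of the joint information when the informations of order one are known. Theorems 1–3 concern the same question at order $r$, and show that the range shrinks to a point uniformly in the number of observations. The analogous problem for unions of events is approximate inclusion–exclusion, where order about $\sqrt n$ is necessary [10]. To our knowledge, no such dimension-free approximation of CMI was known. Linear combinations of interaction informations are analyzed near independence in Reference [11].

There is also a parallel with the Gaussian channel. Its expansion at zero signal-to-noise ratio diverges for a binary input [12], and indeed for every non-Gaussian input with sub-Gaussian tails [13]. Among compactly supported inputs, the full expansion still determines the whole information curve (Reference [14], Theorem 1.4). Here we have only finitely many orders, and the channels are unknown and differ between predictors.

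Section 2 defines criteria of finite order and the skewness condition. Section 3 collects the analytic tools. Section 4 contains the main results, and Section 5 discusses their limits.

## 2. Preliminaries

Logarithms are natural. Except in Lemma 6 and Section 4.6, the response $Y$ is binary with prior $q_y=P(Y=y)>0$. Predictors take values in arbitrary measurable spaces, so one predictor may be a block of dependent variables. The letters $c,C$ denote positive constants which depend at most on the prior, and $Z$ is a standard normal variable.

### 2.1. Interaction Information and the Möbius Expansion

For disjoint index sets $T,B$ not containing $j$, the conditional interaction information of $Y$, $X_j$ and the variables indexed by $T$ is

$$II_j(T|B)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}I(X_j,Y|X_{B\cup U}).$$

We write $II_j(T)$ when $B=\emptyset$. Möbius inversion gives

$$I(X_j,Y|X_{B\cup D})=\sum_{T\subseteq D}II_j(T|B).\tag{1}$$

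The $k$th truncation of the expansion of $I(X_j,Y|X_S)$ is

$$TR_k=\sum_{T\subseteq S,\ |T|\le k}II_j(T).$$

CIFE equals $TR_1$. JMI is obtained from it by giving the terms with $|T|=1$ the weight $1/|S|$.

### 2.2. Criteria of Finite Order

A *star model* is a finite family of predictors which are conditionally independent given $Y$. When a candidate is singled out, the index set is $S\cup\{j\}$. We put

$$I_i=I(X_i,Y),\qquad R=\sum_{i\in S}I_i,$$

and call $R$ the *total relevance*.

A *criterion of order $r$* is any function of the numbers $I(X_T,Y)$ with $|T|\le r$. It may also depend on the prior and the index set. CIFE and JMI have order two. In a star model, informations between predictors are functions of such numbers; for example, $I(X_i,X_l)=I_i+I_l-I(X_{\{i,l\}},Y)$.

Two models with the same prior and index set are *$r$-equivalent* if they have the same $I(X_T,Y)$ for all $|T|\le r$. No criterion of order $r$ distinguishes them.

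### 2.3. Hellinger Transform and Regular Predictors

Let $p_0,p_1$ be the class-conditional densities of a predictor $X$ with respect to a dominating measure. Its Hellinger transform (see Reference [15]) is

$$\varphi(t)=\int p_0^{1/2-\mathrm it}\,p_1^{1/2+\mathrm it},\qquad t\in\mathbb R,$$

where the integrand is $0$ when $p_0p_1=0$. We write

$$u=1-\varphi,\qquad h=u(0),\qquad \tau=1+|t|.$$

Thus $h$ is the squared Hellinger distance between the two classes. A subscript $i$ refers to $X_i$.

We call $X$ *$K$-regular* if

$$|\operatorname{Im}\varphi(t)|\le Kh^{3/2}\tau^3\quad\text{for all }t.\tag{2}$$

This condition limits the skewness of the log-likelihood ratio. If a measurable bijection exchanges the two class-conditional laws, then $\varphi$ is real and $K=0$. This covers shifts of any symmetric density. In particular, for $X|Y\sim\mathcal N(\mu Y,1)$,

$$\varphi(t)=\exp\{-\mu^2(t^2+1/4)/2\}.\tag{3}$$

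## 3. Auxiliary Results: An Integral Formula and Weighted Approximation

Put $L=\log(p_1/p_0)$, $\sigma=\min(1,|L|)$ and $d=\frac12(\sqrt{p_1}-\sqrt{p_0})^2$, so that $h=\int d$.

**Lemma 1.** *Every predictor has the following properties.*

*(a) $|\operatorname{Im}\varphi|\le24\int_{d>0}d\,\min(\sigma\tau^3,\tau/\sigma)$.*

*(b) $|\varphi|\le1-h$, $\operatorname{Re}u\ge0$ and $|u|\le28h\tau^2$.*

*(c) $h/\kappa\le I(X,Y)\le\kappa h$, where $\kappa\ge1$ depends only on the prior.*

*(d) If $X$ is $K$-regular or takes at most $m$ values, then there are at most $m$ numbers $\sigma_l\in(0,1]$, called its scales, such that*

$$|\operatorname{Im}\varphi|\le K'h\sum_l\min(\sigma_l\tau^3,\tau/\sigma_l),\qquad K'=\max(K,24).$$

**Proof.** (a) Since $\int(p_1-p_0)=0$,

$$\operatorname{Im}\varphi=\int\big\{\sqrt{p_0p_1}\sin tL-t(p_1-p_0)\big\}.$$

Where $p_0p_1>0$, we have $d=\sqrt{p_0p_1}(\cosh(L/2)-1)\ge\sqrt{p_0p_1}L^2/8$. For $|L|\le1$, the integrand equals $\sqrt{p_0p_1}(\sin tL-2t\sinh(L/2))$, and the bracket has modulus at most $\min(|L|^3\tau^3,3|L|\tau)$. For $1<|L|\le\infty$, we have $\sqrt{p_0p_1}\le8d$ and $|p_1-p_0|=2d\coth(|L|/4)\le9d$. In both cases the integrand obeys the stated bound.

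(b) The first two claims are immediate. Also,

$$\operatorname{Re}u=h+\int\sqrt{p_0p_1}(1-\cos tL)\le h(1+4t^2),$$

and (a) gives $|\operatorname{Im}u|\le24h\tau^2$.

(c) $I(X,Y)$ is the integral of $\sum_yq_yp_y\log\{p_y/(q_0p_0+q_1p_1)\}$. This function of $(p_0,p_1)$ and the function $d$ are both continuous, homogeneous of degree one and positive off the diagonal. Both vanish to exactly second order on the diagonal, so they are comparable.

(d) For a finite-valued predictor, use (a). For a regular one with $h>0$, take the single scale $\sqrt h$. Apply (2) when $\sqrt h\,\tau\le1$, and $|\varphi|\le1$ otherwise. □

**Remark 1.** *A discrete predictor whose values all have probability at least $\delta$ is $K$-regular with $K=24\sqrt{20/\delta}$. Indeed, $\sigma^2(p_0+p_1)\le20d$ gives $\sigma^2\le20h/\delta$, and (a) applies.*

The next lemma turns all informations into integrals of products. Its kernel is the one in the Hilbert space embedding of the Jensen–Shannon divergence by Fuglede and Topsøe [16]. Let

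$$w(t)=\frac1{(1+4t^2)\cosh\pi t},\qquad W(t)=2q_0^{1/2-\mathrm it}q_1^{1/2+\mathrm it}\,w(t).$$

Then $|W|\le w$, and $W=w$ for a balanced response.

**Lemma 2.** *In a star model, $H(Y|X_T)=\int W\prod_{i\in T}\varphi_i\,dt$. Consequently,*

$$II_j(T|B)=(-1)^{|T|}\int Wu_j\prod_{i\in B}\varphi_i\prod_{i\in T}u_i\,dt.\tag{4}$$

*Moreover,*

$$|Wu_j|\le CI_je^{-\pi|t|},\qquad I(X_j,Y|X_S)\le CI_je^{-R/\kappa}.\tag{5}$$

**Proof.** Let $\Phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. The function $f(x)=\Phi(e^{-x/2},e^{x/2})$ is bounded, and differentiation gives

$$f/4-f''=\frac1{2\cosh(x/2)}.$$

Since $\int e^{\mathrm itx}\operatorname{sech}(\pi t)\,dt=\operatorname{sech}(x/2)$, the bounded function $2\int e^{\mathrm itx}w\,dt$ solves the same equation. The homogeneous equation has no nonzero bounded solution, so the two functions coincide. By homogeneity,

$$\Phi(a,b)=2\int a^{1/2-\mathrm it}b^{1/2+\mathrm it}w\,dt.$$

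Now $H(Y|X_T)=\int\Phi(q_0p_0,q_1p_1)$, where $p_y$ is the product density of $X_T$. Fubini's theorem gives the first claim, and (4) follows by taking differences. Finally, (5) follows from Lemma 1(b,c), the bound $\tau^2w\le4e^{-\pi|t|}$, and (4) with $T=\emptyset$, $B=S$. □

By (4), the Möbius expansion is the expansion of $\prod(1-u_i)$ in the elementary symmetric polynomials $e_k$ of the $u_i$. We therefore need a polynomial of low degree which approximates this product against the weight $e^{-\pi|t|}$.

We begin with the exponential function, using the classical device of Borel-type summation after a conformal map. For $a\ge2$ and an integer $\rho\ge1$, define

$$(\operatorname{artanh}v)^{2k}=\sum_{l\ge k}A_{k,l}v^{2l},\qquad\lambda_l=\mathbb E\tanh^{2l}(a\sqrt2Z),$$

$$\omega_k=\frac{k!}{(2k)!\,a^{2k}}\sum_{l=k}^{\rho}A_{k,l}\lambda_l,\qquad0\le k\le\rho.\tag{6}$$

All the $A_{k,l}$ are nonnegative. If $\rho$ is replaced by $\infty$, the right-hand side of (6) becomes $\frac{k!}{(2k)!}\mathbb E(\sqrt2Z)^{2k}=1$. Hence $0\le\omega_k\le1$, and $\omega_0=1$.

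**Lemma 3.** *Let $P(\zeta)=\sum_{k\le\rho}\omega_k(-\zeta)^k/k!$. If $\log\rho\ge256a^2$ and $\operatorname{dist}(\zeta,[0,\infty))\le a^2$, then*

$$|P(\zeta)-e^{-\zeta}|\le\exp\Big\{-\frac{\log^2\rho}{128a^2}+\frac{\pi\sqrt{|\zeta|}}{4a}\Big\}.$$

**Proof.** Write $\zeta=s^2$. Then $(\operatorname{Im}s)^2=(|\zeta|-\operatorname{Re}\zeta)/2\le a^2$. Expand

$$\cos\Big(\frac sa\operatorname{artanh}v\Big)=\sum_{l\ge0}Q_lv^{2l},\qquad Q_l=\sum_{k\le l}A_{k,l}\frac{(-\zeta)^k}{(2k)!\,a^{2k}}.$$

By (6), $P(\zeta)=\sum_{l\le\rho}\lambda_lQ_l$. The full double series converges absolutely, and $\sum_{l\ge0}\lambda_lQ_l=e^{-\zeta}$.

On the circle $|v|=1-1/(2l)$, we have $|\operatorname{Im}\operatorname{artanh}v|\le\pi/4$ and $|\operatorname{Re}\operatorname{artanh}v|\le\frac12\log4l$. Cauchy's estimate gives

$$|Q_l|\le8\sqrt l\,e^{\pi|s|/(4a)}.$$

To bound $\lambda_l$, split according to whether $a\sqrt2|Z|\le\frac14\log l$, and use $\tanh y\le1-e^{-2y}$ for $y\ge0$. For $l>\rho$, this yields

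$$\lambda_l\le e^{-2\sqrt l}+e^{-\log^2l/(64a^2)}\le2e^{-\log^2l/(64a^2)}\le2l^{-2}e^{-\log^2\rho/(128a^2)}.$$

It remains to note that $16\sum_{l>\rho}l^{-3/2}\le1$. □

Only monomials without repeated factors correspond to interaction informations. The next lemma lets us pass from powers to such monomials.

**Lemma 4.** *For finitely many complex numbers $u_i$ with sum $\psi$, there is a complex random variable $\Xi$ such that $|\Xi|\le2\sum|u_i|$ and*

$$\mathbb E\,\Xi^k=k!\,e_k,\qquad\mathbb Ee^{-\Xi}=\prod(1-u_i),\qquad\Pr(|\Xi-\psi|>1)\le4\exp\Big\{-\frac1{32\sum|u_i|^2}\Big\}.$$

**Proof.** Let $\xi_i=2e^{\mathrm i\vartheta_i}$, where the angles are independent with density $(1+\cos\vartheta)/(2\pi)$. Then $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^k=0$ for $k\ge2$. Take $\Xi=\sum u_i\xi_i$. The identities follow by expansion. The tail bound is Hoeffding's inequality [17], applied to the real and imaginary parts. □

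Predictors with rare values can push $\sum u_i$ far from the real axis. For them we use a qualitative substitute for Lemma 3. Its proof is a uniqueness argument of Watson–Nevanlinna type (cf. Reference [18]).

**Lemma 5.** *For all $\alpha,\beta,\delta>0$, there is a polynomial $P$ such that $|P(\zeta)-e^{-\zeta}|\le\delta e^{2\tau}$ whenever*

$$\tau\ge1,\qquad\operatorname{Re}\zeta\ge0,\qquad|\zeta|\le\alpha\tau^2,\qquad|\operatorname{Im}\zeta|\le\beta\tau.$$

**Proof.** Let $\theta(\zeta)=\max(\sqrt{|\zeta|/\alpha},\,|\operatorname{Im}\zeta|/\beta)$. It suffices to approximate $e^{-\zeta-2\theta}$ uniformly on $\{\operatorname{Re}\zeta\ge0\}$ by linear combinations of the functions $\zeta^ke^{-2\theta}$. All these functions vanish at infinity. By the Hahn–Banach theorem, it is enough to consider a finite complex measure $\mu$ which annihilates every $\zeta^ke^{-2\theta}$, and to prove that $G(1)=0$, where

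$$G(z)=\int e^{-z\zeta-2\theta}\,d\mu(\zeta).$$

On the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le1/\beta$, we have $|e^{-z\zeta}|\le e^\theta$. Thus $G$ is holomorphic inside the half-strip and smooth up to its boundary, with

$$|G^{(k)}|\le\|\mu\|\alpha^k\sup_{\theta\ge0}\theta^{2k}e^{-\theta}\le\|\mu\|(4\alpha)^kk!^2.$$

All derivatives vanish at $0$, so Taylor's formula gives $|G(z)|\le\|\mu\|(4\alpha|z|)^kk!$. Choosing $k=\lfloor1/(4e\alpha|z|)\rfloor$, we obtain

$$|G(1/v)|\le e\|\mu\|e^{-|v|/(4e\alpha)}\quad\text{for }\operatorname{Re}v\ge\beta.$$

A bounded holomorphic function on a half-plane which decays exponentially along the boundary is zero, because its logarithmic integral diverges. Hence $G\equiv0$. □

Our lower bounds use Blackwell's description of a predictor by the law of its posterior [19]. In the last lemma, $Y$ may have any finite number of classes. For $z$ in the probability simplex, let $F_T(z)$ be the value of $H(Y|X_T)$ when the prior is replaced by $z$.

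**Lemma 6.** *Let $X_S$ be a star model. Let $\eta\ne0$ be a finite signed measure on the simplex with $\int z\,d\eta=0$ and total variation $\|\eta\|$. There are candidates $X_j^+$ and $X_j^-$, each conditionally independent of $X_S$ given $Y$, such that*

$$H(Y|X_j^+,X_T)-H(Y|X_j^-,X_T)=\frac{\min_yq_y}{\|\eta\|}\int F_T\,d\eta\quad\text{for all }T\subseteq S.$$

*They are finite-valued if $\eta$ has finite support.*

**Proof.** Write $\eta=\eta^+-\eta^-$ and $\lambda=\min_yq_y/\|\eta\|$. The vectors $\int z\,d\eta^\pm$ have a common value $b$, and $\lambda b_y\le q_y$. Add to $\lambda\eta^\pm$ the mass $q_y-\lambda b_y$ at each vertex $y$. This gives probability measures $\nu^\pm$ with mean $q$.

Given $Y=y$, let $X_j^\pm$ have law $z_y\nu^\pm(dz)/q_y$. The posterior given $X_j^\pm=z$ is then $z$. Hence $H(Y|X_j^\pm,X_T)=\int F_T\,d\nu^\pm$. □

## 4. Main Results: Criteria of Bounded Order in Generative Tree Models

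### 4.1. Generative Tree Model

By a GTM we mean a finite tree with root $Y$, in which each predictor is drawn from an arbitrary distribution depending on its parent. Reference [5] treats a Gaussian tree of depth two.

Replacing a predictor by the child of $Y$ on its branch cannot lose information about $Y$. Greedy selection by exact CMI may therefore be assumed to choose only children of $Y$. Let $S$ be a set of such children.

If $I(X_j,Y|X_i)=0$ for some $i\in S$, then $I(X_j,Y|X_S)=0$. This is clear when $X_j$ descends from a member of $S$. Otherwise it follows from conditional independence, which gives $I(X_j,Y|X_S)\le I(X_j,Y|X_i)$. This test has order two, and it detects every descendant of $X_S$. For any other candidate, $S\cup\{j\}$ indexes a star model. It is therefore enough to approximate CMI in star models.

### 4.2. Behavior of Truncations and of Fixed Weights

In this subsection, the response is balanced, $|S|=n$, $X_j|Y\sim\mathcal N(Y,1)$ and $X_i|Y\sim\mathcal N(\mu_iY,1)$. The first proposition is a counterpart of the divergence results in References [12,13].

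**Proposition 1.** *Let $\mu_i^2=s/n$ for all $i\in S$. For every $s>0$ and all sufficiently large $k$,*

$$\lim_{n\to\infty}|TR_k-I(X_j,Y|X_S)|\ge(csk)^k.$$

**Proof.** Put $\psi=s(t^2+1/4)/2$. By (3), $e_l\to\psi^l/l!$ and $0\le e_l\le\psi^l/l!$. By (4) and dominated convergence, the difference tends to

$$\int wu_j\Big\{\sum_{l\le k}\frac{(-\psi)^l}{l!}-e^{-\psi}\Big\}dt=(-1)^k\int wu_j\int_0^\psi\frac{(\psi-y)^k}{k!}e^{-y}\,dy\,dt.$$

The last integrand is nonnegative. Restrict it to $t\in[k,k+1]$ and $y\in[0,1]$. There $wu_j\ge e^{-Ck}$ and, for large $k$, $\psi-y\ge sk^2/4$. Now use $k!\le k^k$. □

**Proposition 2.** *Let $J=\sum_{T\subseteq S,|T|\le k}b_TII_j(T)$, where the weights $b_T$ do not depend on the means. If $|J-I(X_j,Y|X_S)|\le I_j/3$ for all choices of the $\mu_i$, then $k\ge c\sqrt n$.*

**Proof.** Fix $z\in\{0,1\}^S$ and let $\mu_i=\mu z_i$ with $\mu\to\infty$. By (4),

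$$J/I_j\to\sum_Tb_T(-1)^{|T|}\prod_{i\in T}z_i,\qquad I(X_j,Y|X_S)/I_j\to\prod_{i\in S}(1-z_i).$$

By the theorem of Nisan and Szegedy [20], a polynomial within $1/3$ of the last function on $\{0,1\}^n$ has degree at least $c\sqrt n$. □

### 4.3. A Resummed Criterion

Fix an integer $\rho$, and put $\bar R=\max(R,1)$ and $a^2=56\kappa\bar R$. Let $B$ consist of the $\rho^{13}$ members of $S$ with the largest $I_i$, with ties broken by index. If $S$ has fewer members, let $B=S$. Put $D=S\setminus B$. With the weights (6), define

$$J_\rho=\sum_{k=0}^\rho\omega_k\sum_{T\subseteq D,\ |T|=k}II_j(T|B)\quad\text{if }256a^2\le\log\rho,\qquad J_\rho=0\quad\text{otherwise}.$$

This is a criterion of order $\rho^{13}+\rho+1$. Like JMI, it damps the terms of (1). The damping, however, is governed by the total relevance rather than by $|S|$.

**Theorem 1.** *Consider a star model with binary response in which $X_i$ is $K$-regular for every $i\in S$, and $X_j$ is arbitrary. For $\rho\ge\rho_0(K,q)$,*

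$$|J_\rho-I(X_j,Y|X_S)|\le C\,I(X_j,Y)\exp\Big\{-c\Big(\bar R+\frac{\log^2\rho}{\bar R}\Big)\Big\}\le C\,I(X_j,Y)\,\rho^{-2c}.$$

*The constants do not depend on $|S|$.*

**Proof.** The second inequality is the inequality of arithmetic and geometric means. If $256a^2>\log\rho$, then $\log^2\rho/\bar R\le C\bar R$, and the first inequality follows from (5). If $256a^2\le\log\rho$ and $D=\emptyset$, the criterion is exact. We may thus assume that $256a^2\le\log\rho$ and $D\neq\emptyset$.

Form $e_k$, $\psi$ and $\Xi$ from the numbers $u_i(t)$, $i\in D$, and let $P$ be as in Lemma 3. By Lemma 4,

$$E(t):=\sum_{k\le\rho}(-1)^k\omega_ke_k-\prod_{i\in D}\varphi_i=\mathbb E\big[P(\Xi)-e^{-\Xi}\big].$$

By (4) and (5),

$$|J_\rho-I(X_j,Y|X_S)|\le CI_j\int e^{-\pi|t|}|E(t)|\,dt.\tag{7}$$

Each $i\in D$ has $I_i\le R\rho^{-13}$. Lemma 1 and (2) therefore give

$$\sum_D|u_i|\le\frac{a^2\tau^2}2,\qquad\sum_D|u_i|^2\le\frac{a^4\tau^4}{4\rho^{13}},\qquad|\operatorname{Im}\psi|\le\frac{Ka^3\tau^3}{\rho^{13/2}}.$$

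In particular, $|\Xi|\le a^2\tau^2$. In what follows we use $a^2\le\log\rho$ and take $\rho$ large.

Suppose first that $\tau\le\rho^2$. Then $|\operatorname{Im}\psi|\le1$ and $\operatorname{Re}\psi\ge0$. On the event $|\Xi-\psi|\le1$, the point $\Xi$ lies within distance $2$ of $[0,\infty)$, so Lemma 3 applies. The complementary event has probability at most $4\exp\{-\rho^5/(8a^4)\}$. On it, we use

$$|P(\Xi)-e^{-\Xi}|\le2e^{|\Xi|}\le2e^{a^2\rho^4}.$$

Altogether,

$$|E(t)|\le\exp\Big\{-\frac{\log^2\rho}{128a^2}+\frac{\pi\tau}4\Big\}+e^{-\rho}.$$

Suppose next that $\tau>\rho^2$. Since $0\le\omega_k\le1$ and $|\varphi_i|\le1$,

$$|E(t)|\le1+e\,(a^2\tau^2)^\rho\le1+e\,\tau^{3\sqrt\tau}\le e^\tau.$$

This range contributes at most $Ce^{-2\rho^2}$ to the integral in (7).

The whole integral is thus at most $C\exp\{-\log^2\rho/(128a^2)\}$. Since $\log^2\rho/a^2\ge a^2$ and $a^2=56\kappa\bar R$, the theorem follows. □

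### 4.4. Optimality of the Rate

We now show that no function of the low-order informations does essentially better. This remains true when the conditioning predictors are Gaussian with known parameters.

**Theorem 2.** *Let the response be binary and balanced, and let $r\ge2$ and $R\ge1$. There are two $r$-equivalent star models which differ only in the distribution of the candidate and have the following properties. The conditioning predictors satisfy $X_i|Y\sim\mathcal N(\mu Y,1)$ and have total relevance $R$. The two values of $I(X_j,Y|X_S)$ differ by at least*

$$\exp\Big\{-C\Big(R+\frac{\log^2r}R\Big)\Big\}.$$

**Proof.** Let $|S|=n$ and $v=\mu^2$. Lemma 2 and (3) give $I_i\sim v/8$ as $v\to0$. For large $n$ we can choose $v$ so that $nI_i=R$, and then $nv\to8R$.

Parametrize the simplex by the log-odds $x$. By Lemma 2, the function $F_T$ with $|T|=k$ is

$$F_k(x)=\frac1{\cosh(x/2)}\int w(t)\,e^{\mathrm itx}\,e^{-kv(t^2+1/4)/2}\,dt.\tag{8}$$

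*Step 1: a family of signed measures.* Let

$$g_l(x)=\tanh^{2l}(x/8)\operatorname{sech}^8(x/8).$$

In the strip $|\operatorname{Im}x|\le2\pi$, we have $|\tanh(x/8)|\le1$. Hence $|g_l(x)|\le2^8e^{-|\operatorname{Re}x|}$ there, uniformly in $l$. For $g=g_{r+1}+\sum_{l\le r}b_lg_l$ with real $b_l$, define

$$G(x)=\tfrac12\{g(x+\mathrm i\pi)+g(x-\mathrm i\pi)\},\qquad\eta(dx)=\cosh(x/2)\{G(x)/4-G''(x)\}\,dx.$$

This is a real signed measure. Cauchy's estimates give $\|\eta\|\le C(1+\sum|b_l|)$. Integration by parts gives $\int e^{\pm x/2}(G/4-G'')\,dx=0$, which is the condition $\int z\,d\eta=0$ of Lemma 6.

Let $\hat g(t)=\int g(x)e^{\mathrm itx}dx$. Shifting the contour shows that the Fourier transform of $G/4-G''$ is

$$(t^2+1/4)\cosh(\pi t)\,\hat g(t)=\frac{\hat g(t)}{4w(t)}.$$

By (8),

$$\int F_k\,d\eta=\frac\pi2e^{-kv/8}\,\Gamma(kv),\qquad\Gamma(y):=\mathbb E\,g(\sqrt yZ).\tag{9}$$

*Step 2: matching the low orders.* We choose $b_0,\dots,b_r$ so that $\Gamma(kv)=0$ for $k=0,\dots,r$. Equivalently, the forward differences $v^{-k}\Delta_v^k\Gamma(0)$ must vanish for these $k$. As $v\to0$, they tend to $\Gamma^{(k)}(0)=2^{-k}g^{(2k)}(0)$.

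The function $g_l$ has a zero of order exactly $2l$ at the origin. The limiting linear system for the $b_l$ is therefore triangular and invertible, with zero right-hand side. So a solution exists for large $n$, and it tends to $0$ as $n\to\infty$. In particular, $\|\eta\|\le C$ for large $n$.

*Step 3: the gap.* By (9),

$$\int F_n\,d\eta\to\frac\pi2e^{-R}\,\mathbb E\,g_{r+1}(\sqrt{8R}\,Z).$$

Put $x_0=4\log(8r+8)$. For $x\ge x_0$, the bound $\tanh(x/8)\ge1-2e^{-x/4}$ gives $g_{r+1}(x)\ge e^{-x}/2$. Also, $g_{r+1}\ge0$ on the real line. Integrating over $[x_0,x_0+1]$ only, we bound the limit from below by

$$cR^{-1/2}\exp\Big\{-R-x_0-\frac{(x_0+1)^2}{16R}\Big\}\ge\exp\Big\{-C\Big(R+\frac{\log^2r}R\Big)\Big\},$$

where we used $\log r\le R+\log^2r/R$. Lemma 6 with a large $n$ gives the two models. □

**Remark 2.** *Every criterion of order $r$ errs by at least half of this gap in one of the two models. Thus, for a balanced response, $K$-regular conditioning predictors, $R\ge1$ and large $r$, the minimax error is $\exp\{-\Theta(R+\log^2r/R)\}$. The hardest case is $R\asymp\log r$. Uniformly in $|S|$ and $R$, the least order which gives accuracy $\varepsilon I(X_j,Y)$ lies between $\varepsilon^{-c}$ and $\varepsilon^{-C}$ for small $\varepsilon$.*

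### 4.5. Finite-Valued Predictors and Variable Selection

A finite-valued predictor with rare values need not satisfy (2) with a fixed $K$. Call a predictor *admissible* if it is $K$-regular or takes at most $m$ values.

**Theorem 3.** *For every binary prior, $K\ge0$, $m\ge2$ and $\varepsilon>0$, there is $r$ with the following property. If two star models $X$ and $X'$ are $r$-equivalent, and $X_i$ and $X_i'$ are admissible for all $i\in S$, then*

$$|I(X_j,Y|X_S)-I(X_j',Y|X_S')|\le\varepsilon I(X_j,Y).$$

*The candidates are arbitrary, and $r$ does not depend on $|S|$.*

In particular, consider the criterion of order $r$ which returns the CMI of any such model reproducing its inputs. Its error is at most $\varepsilon I(X_j,Y)$.

**Proof.** The two models have the same $I_j$ and $R$. By (5), the claim holds if $R$ exceeds some $R_0(\varepsilon)$. Otherwise, $\sum_Sh_i$ and $\sum_Sh_i'$ are at most $\Lambda:=\kappa R_0$. Fix $\delta>0$, and put $\alpha=28\Lambda$ and $N=\lceil4m\Lambda/\delta\rceil$. We shall find a range of scales which is nearly unused in both models, and discard the predictors that use it.

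*Step 1: ranges of scales.* We construct numbers $1=y_0>y_1>\dots>y_N>0$ and polynomials $P_1,\dots,P_N$, none of which depends on the models. Given $y_{l-1}$, let $P_l$ be provided by Lemma 5 for $\alpha$, $\delta$ and $\beta=K'm\Lambda/y_{l-1}$. Denote its degree by $\rho_l$.

We claim that, if $y_l$ is small enough, then

$$\int e^{-\pi|t|}\Big|\sum_{k\le\rho_l}P_l^{(k)}(0)\,e_k-\prod_{i\in D}\varphi_i\Big|\,dt\le C\delta\tag{10}$$

for every family $D$ of admissible predictors which has $\sum_Dh_i\le\Lambda$, $\max_Dh_i\le y_l$ and no scale in $[y_l,y_{l-1})$. Here $e_k$ is formed from the $u_i$, $i\in D$.

To see this, let $\psi=\sum_Du_i$. By Lemma 1(b,d),

$$\operatorname{Re}\psi\ge0,\qquad|\psi|\le\alpha\tau^2,\qquad|\operatorname{Im}\psi|\le\beta\tau+K'm\Lambda y_l\tau^3.$$

Moving $\psi$ vertically towards the real axis by at most $K'm\Lambda y_l\tau^3$, we reach a point $\zeta$ to which Lemma 5 applies. Moreover, $\sum_D|u_i|^2\le28\alpha y_l\tau^4$, and

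$$\Big|\prod_D\varphi_i-e^{-\psi}\Big|\le\frac12\sum_D|u_i|^2,\qquad|k!\,e_k-\psi^k|\le\binom k2(\alpha\tau^2)^{k-2}\sum_D|u_i|^2.$$

The first bound holds because all the factors $1-u_i$ and $e^{-u_i}$ lie in the unit disc. The second counts the terms of $\psi^k$ with a repeated index.

The modulus in (10) is therefore at most $\delta e^{2\tau}+C_ly_l\tau^{2\rho_l+4}$, where $C_l$ does not depend on $y_l$. Since $2<\pi$, a small enough $y_l$ gives (10).

*Step 2: choosing a range.* Let $E_l$ be the set of $i\in S$ for which $X_i$ or $X_i'$ has a scale in $[y_l,y_{l-1})$. Each index belongs to at most $2m$ of these sets. Hence, for some $l$,

$$\sum_{i\in E_l}(h_i+h_i')\le4m\Lambda/N\le\delta.$$

Fix this $l$, and put

$$B=\{i\in S\setminus E_l:\max(h_i,h_i')>y_l\},\qquad D=S\setminus(E_l\cup B).$$

Then $|B|\le2\Lambda/y_l$. In both models, (10) holds and $|1-\prod_{E_l}\varphi_i|\le28\delta\tau^2$. By (4) and (5), the CMI of each model is within $C\delta I_j$ of

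$$\sum_{k\le\rho_l}(-1)^kP_l^{(k)}(0)\sum_{T\subseteq D,\ |T|=k}II_j(T|B).$$

This expression has the same value in the two models when $r\ge\max_{l\le N}(2\Lambda/y_l+\rho_l+1)$. The constant $C$ depends only on the prior, so we may take $\delta=\varepsilon/(2C)$. □

**Corollary 1.** *For every binary prior, $K\ge0$, $m\ge2$ and $\varepsilon\in(0,1)$, there is $r$ such that the following statements hold.*

*(a) Two $r$-equivalent star models with admissible predictors satisfy*

$$|I(X_S,Y)-I(X_S',Y)|\le\varepsilon I(X_S,Y)$$

*for every subset $S$ of their index set.*

*(b) Consider a GTM of any size and depth in which each child $X_i$ of $Y$ is admissible and satisfies $I(X_i,Y|X_l)>0$ for all $l\ne i$. A rule which uses only informations of order at most $r$, and is not given the tree, returns for every $k$ a set $\hat S$ of at most $k$ children of $Y$ such that*

$$I(X_{\hat S},Y)\ge\frac{1-\varepsilon}{1+\varepsilon}\max_{|S|\le k}I(X_S,Y).$$

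**Proof.** (a) Order $S$, and let $R_i$ be the total relevance of the predecessors of $i$. Use the chain rule, Theorem 3 with accuracy $\varepsilon'$, and (5). The difference is at most

$$\sum_{i\in S}I_i\min(\varepsilon',Ce^{-R_i/\kappa})\le C\sqrt{\varepsilon'}\sum_{i\in S}I_ie^{-R_i/(2\kappa)}\le C\sqrt{\varepsilon'}\min(R,1).$$

The last step compares the sum with an integral, using $I_i\le\log2$. On the other hand, Lemma 1(c) applied to $X_S$ gives

$$I(X_S,Y)\ge\kappa^{-1}\Big\{1-\prod_{i\in S}(1-h_i)\Big\}\ge c\min(R,1).$$

It remains to take $\varepsilon'$ small.

(b) Take $r\ge2$. The children of $Y$ are exactly the $X_i$ with $I(X_i,Y|X_l)>0$ for all $l\ne i$, because every deeper predictor is screened off by its parent. Choose any star model with admissible predictors which is $r$-equivalent to the family of children. Return its best subset of size at most $k$. By Section 4.1, the true maximum is attained on children, so (a) gives the claim. □

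### 4.6. Behavior for Three Classes

With two classes, a large total relevance forces CMI to be small. With three, one distinction between classes can be learned quickly and can mask another which is learned slowly.

**Theorem 4.** *Let $Y$ be uniform on $\{1,2,3\}$. There is an absolute constant $c>0$ such that, for every $r$, two $r$-equivalent star models have values of $I(X_j,Y|X_S)$ differing by at least $c$. In both models, the $n$ conditioning predictors satisfy $X_i|Y\sim\mathcal N(\mu_Y,1)$ with $(\mu_1,\mu_2,\mu_3)=(0,n^{-1/2},1)$. The candidates are finite-valued, and their number of values may grow with $r$.*

**Proof.** Let $f_k(p)$ be the conditional entropy of a binary variable with prior $(p,1-p)$, given $k$ Gaussian observations with unit variance and unit shift. These functions vanish at $p=0$ and $p=1$. By (8) with $v=1$ and uniqueness of the Fourier transform, the functions $1,p,f_0,f_1,\dots$ are linearly independent on $[0,1]$.

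Choose, independently of $r$, a finitely supported signed measure $\eta_0$ which annihilates $1$, $p$ and $f_0$, and has $\int f_1\,d\eta_0=1$. Place it on the edge $z=(p,1-p,0)$ of the simplex.

Write $F_{k,n}$ for $F_T$ with $|T|=k$. For fixed $k$, classes $1$ and $2$ merge as $n\to\infty$. Dominated convergence gives

$$F_{k,n}(z)\to F_k(z):=(z_1+z_2)f_0\Big(\frac{z_1}{z_1+z_2}\Big)+f_k(z_3),$$

where the first term is $0$ when $z_3=1$. On the edge $z_3=0$, every $F_k$ equals $f_0(p)$. Thus $\eta_0$ annihilates the $r+4$ functions $z_1,z_2,z_3,F_0,\dots,F_r$.

These functions are linearly independent. Indeed, restricting a linear relation to the edge $z_2=0$, where $F_k=f_k(z_3)$, shows that all its coefficients vanish except possibly that of $z_2$. That coefficient must then vanish too. Choose $r+4$ points at which the evaluation matrix of these functions is invertible.

For large $n$, the matrix remains invertible, with bounded inverse, when each $F_k$ is replaced by $F_{k,n}$. We can therefore add to $\eta_0$ a signed measure on these points, of total variation $o(1)$, so that the sum $\eta_n$ annihilates $z_1,z_2,z_3,F_{0,n},\dots,F_{r,n}$ exactly.

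On the edge $z_3=0$, the sufficient statistic $n^{-1/2}\sum_SX_i$ has unit variance and unit shift. Hence $F_{n,n}=f_1(p)$ there. Since $0\le F_{n,n}\le\log3$, we obtain $\int F_{n,n}\,d\eta_n\to1$. Lemma 6 gives $r$-equivalent models whose CMIs differ by $1/(3\|\eta_0\|)+o(1)$. □

## 5. Conclusions

In tree models with a binary response, the Möbius expansion of CMI is a poor source of approximations when it is truncated or given fixed weights. Its low-order terms nevertheless determine CMI to any prescribed accuracy, however many children of the response are conditioned on, provided that these are regular or have a bounded number of values. For regular predictors and a balanced response, we found the minimax error up to constants in the exponent. Theorem 4 shows that the restriction to two classes cannot be dropped from Theorems 1 and 3.

The results concern what exact information values determine. In a star model, the class-conditional distributions themselves would of course give CMI directly. We have not studied estimation of the informations, and the constants in $J_\rho$ are far too large for direct use. The rules in Section 4.5 are not claimed to be computationally efficient, and their proof gives no useful bound on the order.

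We have also not settled whether Theorem 3 holds for a binary response and completely arbitrary conditioning predictors. The proof needs each of them to be skewed on a bounded number of scales, in the sense of Lemma 1(d).
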